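\documentclass[10pt]{article}

\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\conv}{conv}

\title{Sharp convergence conditions for asynchronous parareal time discretization of linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

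\begin{document}
\maketitle

\begin{abstract}
\noindent The asynchronous Parareal scheme of Magoul\`es and Gbikpi-Benissan is known to converge when its coarse and fine propagators satisfy $\|\cG\|+\|\cF-\cG\|<1$. For linear time-invariant propagators with $\|\cG\|\le1$, we prove an error bound which contains theirs and only requires the synchronous iteration matrix to contract in the maximum norm. We then determine, in Hilbert spaces, how small the synchronous $\ell^2$ convergence factor must be to control the error under all delays. With $p$ time subintervals, the critical value is asymptotic to $2/\ln p$ in general, to $2/\sqrt{\ln p}$ when $\cG$ is self-adjoint positive semidefinite, and to $1$ when $\cF$ and $\cG$ commute. If the constant $2$ is increased in either of the first two cases, some propagators and schedules amplify the error by $\exp(p^c)$, $c>0$, before finite-time termination. In the self-adjoint case this happens with no delay exceeding two iterations.
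\end{abstract}

\section{Introduction}

The Parareal scheme \cite{LMT} solves an evolution problem on $p$ time subintervals by combining parallel applications of a fine propagator $\cF$ with a sequential sweep of a coarse propagator $\cG$. Its synchronous form is well understood. Gander \& Vandewalle \cite{GV} gave linear and superlinear bounds in the maximum norm. Southworth \cite{Sou} identified, without assuming that $\cF$ and $\cG$ commute, the number $\varphi$ which is the worst-case $\ell^2$ convergence factor for large $p$. We refer to \cite{GWZ} for a survey and to \cite{LLWZ} for recent estimates on semilinear parabolic problems.

Asynchronous iterations \cite{CM,Bau} let each processor work with whatever data it has received. Magoul\`es \& Gbikpi-Benissan \cite{MG} applied them to Parareal (see also \cite{MGZ}) and, in the contraction framework of El Tarazi \cite{ET}, bounded the error by powers of $\widetilde\alpha=\|\cG\|+\|\cF-\cG\|$. To our knowledge, this is still the best error bound for the asynchronous scheme. It has two limitations. Since $\widetilde\alpha\ge\|\cF\|$, it shows no benefit from an accurate coarse propagator. Moreover, $\widetilde\alpha$ exceeds $1$ for ordinary discretizations of the heat equation, on which synchronous Parareal is fast. It was observed in \cite{MG} that the \emph{sufficient} conditions obtained there for the two schemes agree as $p\to+\infty$. This leaves open whether synchronous convergence itself implies asynchronous convergence.

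This paper answers that question for linear time-invariant propagators with $\|\cG\|\le1$. We first strengthen the error bound of \cite{MG}, under a weaker hypothesis. We deduce that, in a Hilbert space, the asynchronous scheme converges for all delays if
\[
\varphi\left(1+\tfrac12\ln(2p-1)\right)<1,
\]
or, when $\cG$ is self-adjoint positive semidefinite, if
\[
\varphi\sqrt{1+\tfrac14\ln(2p-1)}<1.
\]
We then prove that both conditions are asymptotically optimal, constants included, whereas $\varphi<1$ is enough for commuting propagators. Logarithmic losses in estimates that are uniform in time are familiar for parabolic difference equations \cite{AS}, and are related to Baillon's theorem on maximal regularity \cite{Bai,JSW}. The synchronous scheme does not pay such a loss at every iteration, because it contracts in $\ell^2$. Our lower bounds show that delays can make the loss recur.

Section \ref{sec:model} recalls the model and the known results. Section \ref{sec:conv} contains the error bound and the convergence conditions, and section \ref{sec:opt} their optimality. Section \ref{sec:perf} treats execution time and the heat equation. Section \ref{sec:conclu} concludes.

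\section{Parareal asynchronous iterations}
\label{sec:model}

\subsection{Computational model}

Let $V$ be a real Banach space. On the subinterval $i\in\{1,\dots,p\}$, the coarse and fine propagators are
\[
G_i(x)=\cG x+\delta_i,\qquad F_i(x)=\cF x+\zeta_i,
\]
with $\cG$ and $\cF$ bounded linear operators. Throughout the paper,
\[
\|\cG\|\le1,\qquad \cD:=\cF-\cG.
\]
The solution sought is $\lambda_0^*=u^{(0)}$, $\lambda_i^*=F_i(\lambda_{i-1}^*)$. Starting from any $\lambda^0$ with $\lambda_0^0=u^{(0)}$, the asynchronous model of \cite{MG} is
\begin{equation}
\label{eq:apr}
\lambda_i^{k+1}=
\begin{cases}
G_i\big(\lambda_{i-1}^{\tau_1^i(k)}\big)+F_i\big(\lambda_{i-1}^{\tau_2^i(k)}\big)-G_i\big(\lambda_{i-1}^{\tau_2^i(k)}\big), & i\in P^{(k)},\\
\lambda_i^k, & i\notin P^{(k)}.
\end{cases}
\end{equation}
A \emph{schedule} is a choice of sets $P^{(k)}\subseteq\{1,\dots,p\}$ and of integers $0\le\tau_1^i(k),\tau_2^i(k)\le k$, such that every $i\in\{1,\dots,p\}$ lies in infinitely many $P^{(k)}$ and $\tau_1^i(k),\tau_2^i(k)\to+\infty$. We call the two values read from the processor $i-1$ the \emph{first} and \emph{second arguments} of the update. The error $e^k=\lambda^k-\lambda^*$ satisfies $e_0^k=0$ and
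\begin{equation}
\label{eq:err}
e_i^{k+1}=\cG e_{i-1}^{\tau_1^i(k)}+\cD e_{i-1}^{\tau_2^i(k)},\qquad i\in P^{(k)}.
\end{equation}
We write $\|e\|_\infty=\max_i\|e_i\|$ and $\|e\|_2^2=\sum_i\|e_i\|^2$.

\begin{remark}
Every initial error arises from the usual guess $\lambda_i^0=G_i(\lambda_{i-1}^0)$ for suitable source terms: take $u^{(0)}=0$, $\delta_i=0$ and $\zeta_i=\cF e_{i-1}^0-e_i^0$.
\end{remark}

We measure the progress of a schedule by two counters. Set $\sigma_0^0=\nu_0^0=+\infty$, and $\sigma_i^0=\nu_i^0=0$ for $i\ge1$. For $i\in P^{(k)}$, set
\begin{equation}
\label{eq:count}
\sigma_i^{k+1}=1+\min\Big\{\sigma_{i-1}^{\tau_1^i(k)},\ \sigma_{i-1}^{\tau_2^i(k)}\Big\},\qquad
\nu_i^{k+1}=\min\Big\{\nu_{i-1}^{\tau_1^i(k)},\ 1+\nu_{i-1}^{\tau_2^i(k)}\Big\},
\end{equation}
and leave the other counters unchanged. Finally, let
\[
\sigma(k)=\min_i\sigma_i^k,\qquad \nu(k)=\min_i\nu_i^k.
\]
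Thus $\sigma$ counts successive updates, and $\nu$ counts successive fine corrections. Synchronous Parareal is a particular schedule, for which $\nu=m$ after $m<p$ sweeps. By induction on $i$, the counters $\sigma_i^k$ and $\nu_i^k$ are finite or infinite together, they are infinite for all large $k$, and $e_i^k=0$ when they are infinite. Error bounds with infinite exponents are read as $0$.

\subsection{Known convergence conditions}

The following result is Theorem 4 in \cite{MG}.

\begin{theorem}[Magoul\`es \& Gbikpi-Benissan, 2018]
\label{theo:mg}
Let $\widetilde\alpha=\|\cG\|+\|\cD\|<1$. The iterations \eqref{eq:apr} satisfy
\[
\|\lambda^k-\lambda^*\|_\infty\le\widetilde\alpha^{\sigma(k)}\|\lambda^0-\lambda^*\|_\infty.
\]
\end{theorem}

The statement in \cite{MG} only specifies that the exponent tends to infinity. The counter $\sigma$ is what the contraction argument provides: when $\widetilde\alpha\le1$, \eqref{eq:err} and \eqref{eq:count} give, by induction,
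\begin{equation}
\label{eq:mg}
\|e_i^k\|\le\widetilde\alpha^{\sigma_i^k}\|e^0\|_\infty.
\end{equation}

One synchronous sweep multiplies the error by the block matrix $\cE$, written $I-M^{-1}A$ in \cite{MG}, with
\[
(\cE e)_i=\sum_{j=0}^{i-1}\cG^{i-1-j}\cD e_j,\qquad 0\le i\le p.
\]
Its maximum norm is
\begin{equation}
\label{eq:ahat}
\widehat\alpha:=\|\cE\|_\infty=\sup_{\|y_n\|\le1}\Big\|\sum_{n=0}^{p-1}\cG^n\cD y_n\Big\|\ \le\ \|\cD\|\sum_{n=0}^{p-1}\|\cG\|^n.
\end{equation}
The last expression is the synchronous factor used in \cite{GV,MG}. If $V$ is a Hilbert space, we also set, on its complexification,
\[
\varphi:=\sup_{|z|<1}\|(I-z\cG)^{-1}\cD\|.
\]
This number does not depend on $p$. It is the constant of Southworth's inverse temporal approximation property, and under his stability and invertibility assumptions it is the limit of the worst-case $\ell^2$ convergence factor as $p\to+\infty$ \cite[Theorem 10]{Sou}. We only use the inequality
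\begin{equation}
\label{eq:l2}
\|\cE\|_2\le\varphi.
\end{equation}
It follows from Parseval's identity, since $\cE$ is a section of the block Toeplitz operator with symbol $z(I-z\cG)^{-1}\cD$. In particular, $m$ synchronous sweeps multiply the maximum error by at most $\sqrt p\,\varphi^m$.

Since every schedule terminates, convergence has to be understood quantitatively, as in \cite{MG}. Here it means a geometric bound in $\nu(k)$ on the maximum error, with an explicit constant that grows at most polynomially with $p$.

\section{Convergence analysis}
\label{sec:conv}

\subsection{Error bound}

We treat a whole chain of coarse updates as one operation, as is done for inner iterations in asynchronous two-stage methods \cite{FS}.

\begin{theorem}
\label{theo:main}
Assume that $\widehat\alpha<1$. Take either $\theta=1$ and $\alpha_\theta=\widehat\alpha$, or
\[
\|\cG\|+(1-\|\cG\|)\,\widehat\alpha<\theta<1,\qquad
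\alpha_\theta=\frac{1-\|\cG\|}{\theta-\|\cG\|}\,\widehat\alpha.
\]
Then $\alpha_\theta<1$ and, for every schedule, the iterations \eqref{eq:apr} satisfy
\[
\|\lambda^k-\lambda^*\|_\infty\le C\,\theta^{\sigma(k)}\,\alpha_\theta^{\nu(k)}\,\|\lambda^0-\lambda^*\|_\infty,
\]
with $C=1$ if $\theta\ge\widetilde\alpha$, and $C=1/(1-\alpha_\theta)$ otherwise.
\end{theorem}

\begin{proof}
The inequality $\alpha_\theta<1$ restates the hypothesis. We first show that, for $N\le p$ and $\|y_n\|\le1$,
\begin{equation}
\label{eq:key}
\Big\|\sum_{n=0}^{N-1}\theta^{-n-1}\cG^n\cD y_n\Big\|\le\alpha_\theta.
\end{equation}
For $\theta=1$ this is \eqref{eq:ahat}. For $\theta<1$, use $\theta^{-n-1}=\theta^{-1}+(1-\theta)\sum_{j=1}^n\theta^{-j-1}$ to write the sum as
\[
\theta^{-1}\sum_{n=0}^{N-1}\cG^n\cD y_n+(1-\theta)\sum_{j=1}^{N-1}\theta^{-j-1}\cG^j\sum_{n=j}^{N-1}\cG^{n-j}\cD y_n.
\]
By \eqref{eq:ahat}, its norm is at most
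\[
\frac{\widehat\alpha}{\theta}\left(1+\frac{(1-\theta)\|\cG\|}{\theta-\|\cG\|}\right)=\alpha_\theta.
\]

Now normalize $\|e^0\|_\infty=1$. We prove by induction on $i$ that
\[
\|e_i^k\|\le C\,\theta^{\sigma_i^k}\alpha_\theta^{\nu_i^k},\qquad\forall k.
\]
This holds whenever the counters are infinite, and so for $i=0$. Let then $\sigma=\sigma_i^k$ and $\nu=\nu_i^k$ be finite. Starting from $\lambda_i^k$, follow first arguments backward until an initial value is reached, after $N\le i$ steps. By \eqref{eq:err},
\begin{equation}
\label{eq:unroll}
e_i^k=\sum_{n=0}^{N-1}\cG^n\cD z_n+\cG^Ne_{i-N}^0,
\end{equation}
where $z_n$ is the error of a value held by the processor $i-n-1$. By \eqref{eq:count}, the counters of that value are at least $\sigma-n-1$ and $\max\{\nu-1,0\}$. The induction hypothesis and \eqref{eq:key} therefore give
\begin{equation}
\label{eq:step}
\Big\|\sum_{n=0}^{N-1}\cG^n\cD z_n\Big\|\le C\,\theta^\sigma\alpha_\theta^{\max\{\nu,1\}}.
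\end{equation}
If $N=i$, the last term of \eqref{eq:unroll} vanishes and the claim follows. If $N<i$, then \eqref{eq:count} shows that $\nu=0$ and $\sigma\le N$. In that case, if $\theta\ge\widetilde\alpha$, the claim follows from \eqref{eq:mg}. Otherwise, \eqref{eq:step} and $\|\cG\|\le\theta$ give
\[
\|e_i^k\|\le(C\alpha_\theta+1)\,\theta^\sigma=C\,\theta^\sigma.
\]
Taking the maximum over $i$ ends the proof.
\end{proof}

\begin{remark}
Theorem \ref{theo:main} contains Theorem \ref{theo:mg}. If $\widetilde\alpha<1$, then \eqref{eq:ahat} gives $\widehat\alpha<1$ and $\|\cG\|+(1-\|\cG\|)\widehat\alpha\le\widetilde\alpha$. For $\cD\ne0$, letting $\theta$ decrease to $\widetilde\alpha$ yields the bound of Theorem \ref{theo:mg} multiplied by
\[
\left(\frac{(1-\|\cG\|)\,\widehat\alpha}{\|\cD\|}\right)^{\nu(k)}\le\big(1-\|\cG\|^p\big)^{\nu(k)}.
\]
At $\theta=1$, each fine correction gains the synchronous factor $\widehat\alpha$, which tends to $0$ with $\cF-\cG$.
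\end{remark}

\subsection{Convergence conditions}

The general comparison between the two norms of $\cE$ only gives $\widehat\alpha\le\sqrt p\,\varphi$. The assumption $\|\cG\|\le1$ gives much more.

\begin{theorem}
\label{theo:log}
Let $V$ be a Hilbert space. Then $\widehat\alpha\le\Lambda_p\,\varphi$, where
\[
\Lambda_p=
\begin{cases}
\sqrt{1+\frac14\ln(2p-1)} & \text{if $\cG$ is self-adjoint positive semidefinite},\\[1mm]
1+\frac12\ln(2p-1) & \text{in general}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\xi$ be a unit vector and $x_n=\|\cD^*(\cG^*)^n\xi\|$. By \eqref{eq:ahat} and duality, it is enough to show that $\sum_{n<p}x_n\le\Lambda_p\varphi$.

In the general case, set $u_0=1$ and $u_m=\sqrt{2m+1}-\sqrt{2m-1}$ for $m\ge1$. Define $\psi_0=0$ and $\psi_{p-m}=u_m(\cG^*)^m\xi$ for $0\le m<p$. Then, for $0\le n<p$,
\[
(\cE^*\psi)_{p-1-n}=\sum_{m=0}^n\cD^*(\cG^*)^{n-m}\psi_{p-m}=\sqrt{2n+1}\ \cD^*(\cG^*)^n\xi.
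\]
From \eqref{eq:l2} and $\|\cG\|\le1$, we get $\sum_{n<p}(2n+1)x_n^2\le\varphi^2\sum_{m<p}u_m^2$. The Cauchy--Schwarz inequality then gives
\[
\sum_{n<p}x_n\le\varphi\,\Big(\sum_{m<p}u_m^2\Big)^{1/2}\Big(\sum_{m<p}\frac1{2m+1}\Big)^{1/2}.
\]
For $m\ge1$ we have $u_m=\int_{m-1}^m(2t+1)^{-1/2}dt$, so both $u_m^2$ and $1/(2m+1)$ are at most $\int_{m-1}^m(2t+1)^{-1}dt$. Each of the two sums is thus at most $1+\frac12\ln(2p-1)$.

In the self-adjoint case, $\|\cD^*y\|\le\varphi\|(I-t\cG)y\|$ for all $y$ and $0<t<1$. Letting $t\to1$ gives $x_n\le\varphi\|(I-\cG)\cG^n\xi\|$. For $0\le g<1$,
\[
\sum_{n\ge0}(4n+1)(1-g)^2g^{2n}=\frac{1+3g^2}{(1+g)^2}\le1,
\]
and the series vanishes at $g=1$. By the spectral theorem, $\sum_n(4n+1)x_n^2\le\varphi^2$. We conclude by the Cauchy--Schwarz inequality, since $\frac1{4n+1}\le\frac14\ln\frac{2n+1}{2n-1}$ for $n\ge1$.
\end{proof}

\begin{corollary}
\label{cor:conv}
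If $V$ is a Hilbert space and $\Lambda_p\varphi<1$, then, for every schedule,
\[
\|\lambda^k-\lambda^*\|_\infty\le\frac{(\Lambda_p\varphi)^{\nu(k)}}{1-\Lambda_p\varphi}\,\|\lambda^0-\lambda^*\|_\infty.
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{theo:log} with Theorem \ref{theo:main} at $\theta=1$.
\end{proof}

\begin{remark}
For $p\le80\,000$, it suffices that $\varphi\le1/7$ in general, and that $\varphi\le1/2$ in the self-adjoint case. In the latter case the corollary also covers nonlinear fine propagators $F_i=G_i+(I-\cG)H_i$, with each $H_i$ Lipschitz of constant $\varphi$. Indeed, \eqref{eq:err} then holds with $\cD=\varphi(I-\cG)$ and with the error of the second argument replaced by a vector of no larger norm, which is all that the proof of Theorem \ref{theo:main} needs.
\end{remark}

There is no logarithmic loss in the rate when the propagators commute.

\begin{proposition}
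\label{prop:comm}
If $\cF\cG=\cG\cF$, then $\|e^k\|_\infty\le\sum_{j\ge\nu(k)}\|\cE^j\|_\infty\|e^0\|_\infty$ for every schedule. If moreover $V$ is a Hilbert space and $\varphi<1$, then
\[
\|e^k\|_\infty\le\frac{\sqrt p}{1-\varphi}\,\varphi^{\nu(k)}\|e^0\|_\infty.
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:unroll} recursively to the vectors $z_n$. This writes $e_i^k$ as a sum of terms
\[
\cG^{n_1}\cD\cdots\cG^{n_j}\cD\,y_{n_1,\dots,n_j},\qquad \|y_{n_1,\dots,n_j}\|\le\|e^0\|_\infty,
\]
with one term, possibly zero, for each tuple such that $j\ge0$ and $n_1+\dots+n_j\le p-j$. By \eqref{eq:count}, the terms with $j<\nu_i^k$ vanish. For $j\ge1$, commutativity turns the sum of the terms of length $j$ into
\[
\sum_{n=0}^{p-j}\binom{n+j-1}{j-1}\cG^n\cD^j\,\overline y_n,
\]
where $\overline y_n$ is the average of the $y_{n_1,\dots,n_j}$ with $n_1+\dots+n_j=n$. The operators in this sum form the last block row of $\cE^j$, which proves the first bound. The second follows from $\|\cE^j\|_\infty\le\sqrt p\,\varphi^j$.
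\end{proof}

\section{Optimality analysis}
\label{sec:opt}

We now show that neither value of $\Lambda_p$ can be reduced by a constant factor in Corollary \ref{cor:conv}. As in the necessity proof of Chazan \& Miranker \cite{CM}, delays are used to select unfavorable arguments. Nearly attaining Theorem \ref{theo:log} once is not enough: the errors produced by one round of corrections must be the arguments needed by the next round.

\subsection{General coarse propagators}

We use two classical facts. The Rudin--Shapiro signs $\chi_0,\chi_1,\ldots\in\{-1,1\}$ satisfy, for $|z|=1$, for all $m$ and for every power of two $h\ge2$ (see \cite{Rud}),
\begin{equation}
\label{eq:rs}
\Big|\sum_{n<m}\chi_nz^n\Big|\le5\sqrt m,\qquad
\Big|\sum_{n<h/2}\chi_nz^n\Big|^2+\Big|\sum_{h/2\le n<h}\chi_nz^n\Big|^2=h.
\end{equation}
The dual form of Hardy's inequality (see \cite{HLP}) states that, for $v_n\ge0$,
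\begin{equation}
\label{eq:hardy}
\sum_{m\ge0}\Big(\sum_{n\ge m}\frac{v_n}{n+1}\Big)^2\le4\sum_{n\ge0}v_n^2.
\end{equation}

\begin{proposition}
\label{prop:hardy}
Let $q\ge1$, $r=2q^2$ and $N\ge q2^{q+1}$ be integers. There are vectors $d_0,\dots,d_{N-1}\in\R^r$, each a multiple of a canonical basis vector, such that $\sum_n\|d_n\|=q\sum_{j=q+1}^{2q}1/j$ and
\[
\sum_{m=0}^{N-1}\Big|\sum_{n=m}^{N-1}z^n\,d_n^{\T}u\Big|^2\le\Big(2+\frac{15}q\Big)^2\|u\|^2,\qquad |z|=1,\quad u\in\mathbb C^r.
\]
\end{proposition}

\begin{proof}
Consider the $q^2$ disjoint integer blocks $B=[j2^s,(j+1)2^s)$, with $1\le s\le q$ and $q\le j<2q$. Write $h_B=2^s$ and $b_B=(j+1)2^s$. Assign two coordinates of $\R^r$ to each block, one to each of its halves, and let $u_B$ be the corresponding part of $u$. For $n\in B$, let $d_n$ be $\chi_{n-j2^s}/b_B$ times the basis vector of the half containing $n$. Set $d_n=0$ outside the blocks. Then $\sum_n\|d_n\|=\sum_Bh_B/b_B$ has the stated value.

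By \eqref{eq:rs}, a whole block contributes at most $\sqrt{h_B}\|u_B\|/b_B$ to $\sum z^nd_n^{\T}u$, and a final segment of a block contributes at most $10\sqrt2<15$ times this bound. Put $v_n=\|u_B\|/\sqrt{h_B}$ for $n\in B$, and $v_n=0$ elsewhere, so that $\sum v_n^2=\|u\|^2$. Since $n+1\le b_B$ on $B$ and $h_B/b_B\le1/q$,
\[
\Big|\sum_{n\ge m}z^nd_n^{\T}u\Big|\le\sum_{n\ge m}\frac{v_n}{n+1}+\frac{15}q\,v_m.
\]
The result follows from \eqref{eq:hardy}.
\end{proof}

\begin{theorem}
\label{theo:low1}
For every $\varepsilon>0$ there is $c>0$ such that, for all large $p$, there exist real matrices $\cG$ and $\cF$, an initial error $e^0\ne0$ and a schedule for which, in the Euclidean norm,
\[
\|\cG\|\le1,\qquad\varphi\le\frac{2+\varepsilon}{\ln p},\qquad\sup_k\|e^k\|_\infty\ge\exp(p^c)\,\|e^0\|_\infty.
\]
\end{theorem}

\begin{proof}
Choose $c\in(0,1/2)$ with $2/(1-2c)<2+\varepsilon$. Let $q=\lfloor(1-2c)\log_2p\rfloor$ and $L=\lfloor\sqrt q\rfloor$, and let $N$ be the least power of two with $N\ge q2^{q+1}$. Take $r$ and $d_n$ from Proposition \ref{prop:hardy}. For large $p$ we have $r^L\le N$, and
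\[
\Gamma:=\sum_n\|d_n\|\sim(1-2c)\ln p.
\]
Define $\omega>0$ by $\omega^{L+1}\Gamma^L=2$. Then $\omega=(2\Gamma)^{1/(L+1)}/\Gamma\sim1/\Gamma$.

\emph{The propagators.} Let $U_l=(\R^r)^{\otimes l}$, with $U_0=\R$, and
\[
V=V_0\oplus\dots\oplus V_L,\qquad V_l=(U_l)^N\quad(l<L),\qquad V_L=\R^N.
\]
On each $V_l$, let $\cG$ be the shift $(x_0,\dots,x_{N-1})\mapsto(x_1,\dots,x_{N-1},0)$. Thus $\|\cG\|\le1$ and $\cG^N=0$. Define $R_l:V\to U_l$ as follows. For $l<L$, $R_lx$ is the entry of index $0$ of the $V_l$ component of $x$. The map $R_L$ applies to the $V_L$ component the first $r^L$ rows of an orthogonal matrix with entries $\pm N^{-1/2}$ (a normalized Hadamard matrix). Then $\sum_l\|R_lx\|^2\le\|x\|^2$. Let $\cF=\cG+\cD$, where $\cD x$ has the components
\[
\omega\big((d_n^{\T}\otimes I)R_{l+1}x\big)_{0\le n<N}\in V_l\quad(l<L),\qquad
\frac{\omega}{\sqrt N}\,(0,\dots,0,R_0x)\in V_L.
\]
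Let $|z|=1$. By Proposition \ref{prop:hardy}, applied to each coordinate of $U_l$, the $V_l$ component of $(I-z\cG)^{-1}\cD x$ has norm at most $\omega(2+15/q)\|R_{l+1}x\|$ for $l<L$. Its $V_L$ component has norm $\omega|R_0x|$. The maximum principle gives $\varphi\le\omega(2+15/q)$, which is at most $(2+\varepsilon)/\ln p$ for large $p$.

\emph{The schedule.} Take $e_i^0=(1,-1,0,\dots,0)\in V_0$ for all $i\ge1$. Activate the processors in the order $1,\dots,p$, and let the processor $i$ perform one update for each ordered pair of values that the processor $i-1$ has held. After this finite phase, update all processors with no delay. Let $X_i$ be the set of errors held by the processor $i$ during the first phase. Then $X_i\supset\cG X_{i-1}+\cD X_{i-1}$. As $\cG^N=0$, for $i\ge N$,
\begin{equation}
\label{eq:reach}
y_n\in X_{i-1-n}\quad(0\le n<N)\qquad\Longrightarrow\qquad x=\sum_{n=0}^{N-1}\cG^n\cD y_n\in X_i.
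\end{equation}

Let $\cP(l,\mu,j)$ be the following statement: for $j\le i\le p$, the set $R_lX_i$ contains $\mu f$ for every signed canonical basis vector $f$ of $U_l$. We have $\cP(0,1,2)$, because $R_0e_i^0=1$ and $R_0\cF e_{i-1}^0=-1$ for $i\ge2$.

In \eqref{eq:reach}, the $V_L$ component of $x$ is $\omega N^{-1/2}(R_0y_{N-1},\dots,R_0y_0)$. Choosing $R_0y_n=\pm\mu$ according to a row of the Hadamard matrix, or to its opposite, shows that
\[
\cP(0,\mu,j)\ \Longrightarrow\ \cP(L,\omega\mu,j+N).
\]
For $l<L$, we have $R_lx=\omega\sum_n(d_n^{\T}\otimes I)R_{l+1}y_n$. Choosing $R_{l+1}y_n=\mu\,(d_n/\|d_n\|)\otimes f$ whenever $d_n\ne0$ shows that
\[
\cP(l+1,\mu,j)\ \Longrightarrow\ \cP(l,\omega\Gamma\mu,j+N).
\]
Hence $\cP(0,2^m,2+m(L+1)N)$ holds for every $m$. Since $(L+1)N=p^{1-2c+o(1)}$, the processor $p$ holds an error of norm at least $2^m$ with $m=p^{2c-o(1)}$, while $\|e^0\|_\infty=\sqrt2$.
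\end{proof}

\subsection{Self-adjoint coarse propagators}

In this case, we reach the optimal constant with schedules such that
\begin{equation}
\label{eq:two}
P^{(k)}=\{1,\dots,p\},\qquad k-2\le\tau_1^i(k),\tau_2^i(k)\le k.
\end{equation}
The plan is to find a small set $X$ and a number $\beta>1$ with
\begin{equation}
\label{eq:incl}
\beta X\subset\widehat\cG\conv X+\widehat\cD\conv X,
\end{equation}
where $\conv$ denotes the convex hull, and then to simulate $\widehat\cG$ and $\widehat\cD$ by many consecutive processors. Inclusions of this kind, and the sums over words used below, are familiar from the theory of the generalized joint spectral radius \cite{Pro}. All norms in this subsection are Euclidean.

\begin{proposition}
\label{prop:rot}
Let $N\ge2$, $L\ge1$, and let $B_1,\dots,B_N$ be real matrices of order $r$ with $\Gamma:=\sum_j\E\|B_j\xi\|>0$, where $\xi$ is uniform on the unit sphere. Let $B_j$ act on each factor of $(\R^r)^L$. There exist an operator $H$ on $(\R^r)^L$ with $\|H\|\le r^{1/L}/\Gamma$, and a set $Y$ of at most $4N^{L-1}$ vectors, not all zero, such that every $y\in Y$ can be written as
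\begin{equation}
\label{eq:lib}
y=\sum_{j=1}^NB_jHy_j,\qquad y_j\in Y.
\end{equation}
\end{proposition}

\begin{proof}
Fix a unit vector $v\in\R^r$. Draw independently a uniform unit vector $u$ and Haar orthogonal matrices $O_1,\dots,O_L$. For a word $\mathbf j=(j_1,\dots,j_L)$, put
\[
a_{\mathbf j}=u^{\T}B_{j_1}O_1\cdots B_{j_L}O_Lv.
\]
Rotation invariance gives $\E\sum_{\mathbf j}|a_{\mathbf j}|=\Gamma^L\,\E|\xi_1|\ge\Gamma^L\,\E\xi_1^2=\Gamma^L/r$. Fix a realization for which $\gamma:=(\sum_{\mathbf j}|a_{\mathbf j}|)^{1/L}\ge r^{-1/L}\Gamma$.

For words of length $L$, let $z_{\mathbf j}=v$ if $a_{\mathbf j}\ge0$, and $z_{\mathbf j}=-v$ otherwise. For words of length $l<L$, define recursively
\[
z_{\mathbf j}=\gamma^{-1}\sum_{j=1}^NB_jO_{l+1}z_{(\mathbf j,j)}.
\]
For the empty word, this gives $u^{\T}z_\emptyset=1$. Number the factors of $(\R^r)^L$ from $0$ to $L-1$. Let $Y$ consist of the vectors $\pm z_{\mathbf j}$, placed in the factor $l$, for all words of length $l<L$. Let $H$ send the factor $l+1$ to the factor $l$ by $O_{l+1}/\gamma$, and the factor $0$ to the factor $L-1$ by $O_Lvu^{\T}/\gamma$. Then $\|H\|\le1/\gamma$. Since $H(\pm z_\emptyset)=\pm O_Lv/\gamma$, the recursion is exactly \eqref{eq:lib}.
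\end{proof}

\begin{proposition}
\label{prop:set}
Fix $\kappa>1$ and put $s_\kappa=(\kappa-1)/(\kappa^2+\kappa+2)$. For a large integer $N$, let
\[
L=\lceil\sqrt N\rceil,\qquad\eta=N^{-2},\qquad\beta=1+\kappa^{-N}N^{-3}.
\]
There exist a diagonal matrix $\widehat\cG$ of order $LN^2$, with diagonal entries in $[1-\eta,1)$, a matrix $\widehat H$ with
\[
\|\widehat H\|\le(1+o(1))(s_\kappa N)^{-1/2}\qquad(N\to+\infty),
\]
and a set $X$ of at most $5N^L$ vectors, not all zero, such that \eqref{eq:incl} holds with $\widehat\cD=(I-\widehat\cG)\widehat H$.
\end{proposition}

\begin{proof}
For $n\in\mathbb Z$, define
\[
\pi_n=\prod_{j=-\infty}^{n-1}(1+\kappa^j)^{-1},\qquad w_n=\pi_n-\pi_{n+1}=\kappa^n\pi_{n+1}.
\]
The sums $S_m=\sum_n\kappa^{mn}\pi_{n+1}^2$ are finite for $m\ge1$, and $S_2=\sum_nw_n^2$. Multiply the identity $\pi_n^2-\pi_{n+1}^2=(2\kappa^n+\kappa^{2n})\pi_{n+1}^2$ by $1$, $\kappa^n$ and $\kappa^{2n}$ in turn, and sum over $n$. This gives
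\[
1=2S_1+S_2,\qquad(\kappa-1)S_1=2S_2+S_3,\qquad(\kappa^2-1)S_2=2S_3+S_4.
\]
Hence $(\kappa-1)(1-S_2)=4S_2+2S_3\le(\kappa^2+3)S_2$, that is, $S_2\ge s_\kappa$.

Let $r=N^2$, and split the coordinates of $\R^r$ into $N$ groups of size $N$. For $1\le j\le N$, let $B_j$ multiply the group $a\in\{1,\dots,N\}$ by $w_{j-a}$. Let $g$ be a standard Gaussian vector of $\R^r$, with groups $g_a$. Since $\E\|g\|\le N$, Jensen's inequality gives
\[
N\,\E\|B_j\xi\|\ge\E\|B_jg\|=\E\Big(\sum_aw_{j-a}^2\|g_a\|^2\Big)^{1/2}\ge\Big(\sum_aw_{j-a}^2\Big)^{1/2}\E\|g_1\|.
\]
Here $\E\|g_1\|\sim\sqrt N$, and $\sum_aw_{j-a}^2\to S_2$ uniformly for $\sqrt N\le j\le N-\sqrt N$. Thus $\Gamma\ge(1-o(1))\sqrt{s_\kappa N}$. As $r^{1/L}\to1$, Proposition \ref{prop:rot} provides $H$ and $Y$ with $\|H\|\le(1+o(1))(s_\kappa N)^{-1/2}$.

Put $\rho_j=\eta\kappa^{-j}$. Let $\cA$ and $\Pi$ multiply the group $a$ of every factor by $\rho_a$ and by $\pi_{1-a}$, respectively. For each $y\in Y$, with $y_j$ as in \eqref{eq:lib}, define $x_{N+1}=0$ and then $x_N,\dots,x_1$ by
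\begin{equation}
\label{eq:chain}
(\rho_jI+\cA)\,x_j=\rho_jx_{j+1}+\cA Hy_j.
\end{equation}
On the group $a$, this equation reads $\pi_{j-a}x_j=\pi_{j-a+1}x_{j+1}+w_{j-a}Hy_j$. Summing over $j$ gives $\Pi x_1=y$. Let $X$ consist of $0$ and of all the vectors $x_j$ so obtained. It contains $\Pi^{-1}Y$ and has at most $4N^L+1$ elements. Finally, set
\[
\widehat\cG=\beta(I+\cA)^{-1},\qquad\widehat H=\beta\cA\big(\cA-(\beta-1)I\big)^{-1}H\Pi.
\]
Then $\widehat\cD=\widehat\cG\cA H\Pi$, and \eqref{eq:chain} becomes
\[
\beta x_j=\widehat\cG\big((1-\rho_j)x_j+\rho_jx_{j+1}\big)+\widehat\cD\,\Pi^{-1}y_j,
\]
which proves \eqref{eq:incl}. The diagonal entries of $\cA$ lie in $[N(\beta-1),\eta]$. Those of $\widehat\cG$ therefore lie in $[1-\eta,1)$, and $\|\widehat H\|\le\beta(1-1/N)^{-1}\|H\|$ because $\|\Pi\|\le1$.
\end{proof}

\begin{proposition}
\label{prop:route}
Let $W\ge1$ and $\ell\ge30W^2$ be integers. There is a set $J\subset\{0,\dots,\ell-1\}$, depending only on $W$ and $\ell$, with $|J|\ge\ell-30W^2$ and with the following property. Let $\cG$ be invertible, and let a set $X$ of $W$ vectors, not all zero, satisfy \eqref{eq:incl} with
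\begin{equation}
\label{eq:macro}
\widehat\cG=\cG^\ell,\qquad\widehat\cD=\sum_{j\in J}\cG^{\ell-1-j}\cD\,\cG^j.
\end{equation}
If $p\ge2W+2+m\ell$, there are an initial error $e^0\ne0$ and a schedule satisfying \eqref{eq:two} such that
\[
\sup_k\|e^k\|_\infty\ge\beta^m\,\|\cG^{-1}\|^{-2W}\,\|e^0\|_\infty.
\]
\end{proposition}

\begin{proof}
We draw finitely many of the delays at random, independently for different updates. It suffices to obtain the lower bound for some $\|\E e_i^k\|$, since at least one realization then attains it. Say that $\E e_i^k$ lies on the \emph{track} $t=k-2i$ of the processor $i$. For $k\ge3$, \eqref{eq:two} allows $e_i^k$ to be computed from the tracks $t-1$, $t$ and $t+1$ of the processor $i-1$. The delays of the processor $i$ are independent of the errors of the processor $i-1$. Hence we can arrange that
\[
\E e_i^k=\cG x'+\cD x'',
\]
for any two convex combinations $x'$ and $x''$ of the vectors on these three tracks.

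\emph{Loading.} Write $X=\{x_1,\dots,x_W\}$. Set $e_{2a}^0=\cG^{2a-2W-2}x_a$ for $1\le a\le W$, and set the other initial errors to zero. Then $\|e^0\|_\infty\le\|\cG^{-1}\|^{2W}\max_a\|x_a\|$. The values $e_i^1=\cF e_{i-1}^0$ are imposed. For $k\ge2$ and $i\le2W+2$, we take $e_i^k=\cG e_{i-1}^{k-2}$ on the tracks $-4,-8,\dots,-4W$, and $e_i^k=0$ on the other tracks. This only requires a zero among the values that can be read. Such a zero exists, by induction on $i$: for even $i$, $e_i^k$ vanishes unless $k\equiv0\pmod4$, and for odd $i$ it vanishes unless $k=1$ or $k\equiv2\pmod4$. On the processor $2W+2$, the track $-4a$ now holds $x_a$ and all other tracks hold zero. On later processors, the errors with $k\le2$ vanish.

\emph{Registers.} Place $3W$ registers on the tracks $-4W,-4W+4,\dots,8W-4$, so that the first $W$ hold $X$. We will never have registers on three consecutive tracks. Every update can then read a zero. We use it for both arguments on the tracks without a register, which thus stay zero, and for the second argument of the registers, unless stated otherwise. Each passage to the next processor, called a \emph{step}, multiplies all registers by $\cG$. We omit this common factor when describing their contents.

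In one step, a register can move by one track, or two registers on adjacent tracks can each be replaced by a convex combination of both. Two consecutive registers can therefore be replaced by any two of their convex combinations in seven steps: three to approach, one to mix, and three to return. We call this an \emph{exchange}.

\emph{One cycle.} Choose $x_a',x_a''\in\conv X$ with $\beta x_a=\widehat\cG x_a'+\widehat\cD x_a''$. Move each of the last $2W$ registers in turn past the $W$ registers holding $X$, using exchanges $(x,y)\mapsto(sx+(1-s)y,\,x)$ with $0\le s\le1$. Taking $s=1$ at the first exchange, and suitable values afterward, leaves any prescribed element of $\conv X$ in the moving register. After $2W^2$ exchanges, the first $2W$ registers hold $x_1',x_1'',\dots,x_W',x_W''$.

Next, move all the $x_a''$ to the tracks adjacent to the $x_a'$, in three steps. For a number of further steps, let the register of $x_a'$ use that of $x_a''$ as its second argument. Number the steps of the cycle from $0$, and let $J$ be the set of these further steps. Then move the $x_a''$ back, and bring the $W$ results to the first $W$ places by $W(W-1)/2$ exchanges.

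At most $7\cdot3W^2+6\le30W^2$ steps lie outside $J$. We choose $|J|$ so that the cycle has exactly $\ell$ steps. The second argument read at the step $j\in J$ is $\cG^jx_a''$, so the results are
\[
\cG^\ell x_a'+\sum_{j\in J}\cG^{\ell-1-j}\cD\,\cG^jx_a''=\beta x_a.
\]
The cycle does not use the previous contents of the last $2W$ registers, and can thus be repeated. After $m$ cycles, the first $W$ registers hold $\beta^mX$.
\end{proof}

\begin{theorem}
\label{theo:low2}
For every $\varepsilon>0$ there is $c>0$ such that, for all large $p$, there exist a diagonal matrix $\cG$ with diagonal entries in $(0,1)$, a real matrix $\cF$, an initial error $e^0\ne0$ and a schedule satisfying \eqref{eq:two} for which
\[
\varphi\le\frac{2+\varepsilon}{\sqrt{\ln p}},\qquad\sup_k\|e^k\|_\infty\ge\exp(p^c)\,\|e^0\|_\infty.
\]
\end{theorem}

\begin{proof}
Since $(\ln\kappa)/s_\kappa\to4$ as $\kappa\to1$, we can fix $\kappa>1$ and $c\in(0,1/2)$ with
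\[
\frac{\ln\kappa}{(1-2c)\,s_\kappa}<(2+\varepsilon)^2.
\]
Apply Proposition \ref{prop:set} with $N=\lfloor(1-2c)\ln p/\ln\kappa\rfloor$. Let $W=|X|$ and $\ell=30W^2N^2$, and take $J$ from Proposition \ref{prop:route}. Then $|J|\ge(1-\eta)\ell$. Let $\cG$ be the positive $\ell$-th root of $\widehat\cG$, with diagonal entries $g_a$. Define $\cF=\cG+\cD$ by
\[
\cD=(I-\cG)K,\qquad K_{ab}=\widehat H_{ab}\ \frac{\sum_{j=0}^{\ell-1}g_a^j}{\sum_{j\in J}g_a^{\ell-1-j}g_b^j}.
\]
Comparing entries shows that \eqref{eq:macro} holds.

Every term of the two sums lies in $[1-\eta,1]$. Their ratio is therefore in $[1-\eta,(1-\eta)^{-2}]$, hence within $3\eta$ of $1$ for large $N$. Passing through the Frobenius norm, we get
\[
\|K-\widehat H\|\le3\eta\sqrt{LN^2}\,\|\widehat H\|=o(\|\widehat H\|).
\]
Since $1-g_a\le|1-zg_a|$ for $|z|<1$, we have, for large $p$,
\[
\varphi\le\|K\|\le(1+o(1))(s_\kappa N)^{-1/2}\le\frac{2+\varepsilon}{\sqrt{\ln p}}.
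\]

Finally, $\ln\ell=O(\sqrt N\ln N)=o(\ln p)$, so Proposition \ref{prop:route} applies with $m=p^{1-o(1)}$. We also have $\ln\beta=p^{-1+2c-o(1)}$ and $\|\cG^{-1}\|^{2W}\le\|\widehat\cG^{-1}\|\le2$. The amplification is thus at least $\beta^m/2=\exp(p^{2c-o(1)})$.
\end{proof}

\begin{remark}
Keep $N$ fixed in this proof and let $p$ grow. One obtains fixed matrices $\cG$ and $\cF$, with $\varphi$ as small as desired, for which delays of at most two iterations amplify the error exponentially in $p$. No positive bound on $\varphi$ that is independent of $p$ can therefore guarantee asynchronous convergence.
\end{remark}

\subsection{Critical convergence factors}

Consider a class of pairs $(\cG,\cF)$ acting on Hilbert spaces, with $\|\cG\|\le1$. Let $\varphi^*(p)$ be the supremum of the numbers $t$ such that
\[
\sup_k\|e^k\|_\infty\le p\,\|e^0\|_\infty
\]
for all pairs of the class with $\varphi\le t$, all initial errors and all schedules.

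\begin{corollary}
\label{cor:crit}
As $p\to+\infty$,
\[
\varphi^*(p)\sim
\begin{cases}
2/\ln p & \text{for the class of all pairs},\\
2/\sqrt{\ln p} & \text{for self-adjoint positive semidefinite $\cG$},\\
1 & \text{for commuting pairs}.
\end{cases}
\]
The second line is unchanged if only schedules satisfying \eqref{eq:two} are allowed.
\end{corollary}

\begin{proof}
In the first two cases, Corollary \ref{cor:conv} gives $\varphi^*(p)\ge(1-1/p)/\Lambda_p$, and Theorems \ref{theo:low1} and \ref{theo:low2} give the matching upper bounds. In the third case, Proposition \ref{prop:comm} gives $\varphi^*(p)\ge1-p^{-1/2}$. Conversely, the scalars $\cG=0$ and $\cF=t>1$ have $\varphi=t$, and updating all processors with no delay gives $e_p^{p-1}=t^{p-1}e_1^0$.
\end{proof}

The same proof applies if the tolerated amplification $p$ is replaced by any higher fixed power of $p$.

\section{Performance analysis}
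\label{sec:perf}

\subsection{Computational cost}

The counter $\nu$ can be related to wall-clock time. Say that a value is \emph{replaced} when its processor completes its next update.

\begin{proposition}
\label{prop:cost}
Let $\cC_1,\cC_2>0$. Assume that the initial values of the processors $1,\dots,p$ are replaced by the time $\cC_2$. Assume also that each computed value is replaced at most $\cC_1$ after its first argument is replaced, and at most $\cC_2$ after its second argument is replaced. If $\widehat\alpha<1$ and $m\in\mathbb N$, then every iterate held from the time $p\,\cC_1+m\,\cC_2$ on satisfies
\[
\|e^k\|_\infty\le\frac{\widehat\alpha^{\,m}}{1-\widehat\alpha}\,\|e^0\|_\infty.
\]
\end{proposition}

\begin{proof}
We claim that a value of the processor $i$ with finite counter $\nu$ is replaced by the time $(i-1)\cC_1+(\nu+1)\cC_2$. This holds for initial values. For a computed value, \eqref{eq:count} shows that its first argument has counter $\nu$ or its second argument has counter $\nu-1$. In both cases the claim follows by induction on $i$. Hence $\nu(k)\ge m$ from the time $p\,\cC_1+m\,\cC_2$ on, and Theorem \ref{theo:main} applies with $\theta=1$.
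\end{proof}

\begin{remark}
This has the form of the ideal cost of pipelined synchronous Parareal \cite{Aub}. It is useful when $\cC_1\ll\cC_2$, which requires processors to apply $G_i$ to incoming values while $F_i$ is running. If messages wait for the end of the fine solve, as in Algorithm 2 of \cite{MG}, then $\cC_1$ may be as large as the cost of that solve.
\end{remark}

\subsection{Heat evolution problem}

Let $\cA$ be a self-adjoint positive semidefinite discretization of $-\Delta$. We use backward Euler integration for both propagators, as in the second experiment of \cite{MG}:
\[
\cG=(I+\Delta T\cA)^{-1},\qquad\cF=\Big(I+\frac{\Delta T}{s}\cA\Big)^{-s},\qquad s\ge2.
\]

\begin{proposition}
For all $p$, $\Delta T$, $s$ and $\cA$, we have $\widehat\alpha<0.62$. Hence, for every schedule,
\[
\|\lambda^k-\lambda^*\|_\infty\le2.7\cdot0.62^{\,\nu(k)}\,\|\lambda^0-\lambda^*\|_\infty.
\]
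In contrast, $\widetilde\alpha>1$ as soon as $\Delta T\cA$ has an eigenvalue in $[0,1/18]$ and another in $[1,4]$.
\end{proposition}

\begin{proof}
For an eigenvalue $z$ of $\Delta T\cA$, put $g=1/(1+z)$ and $f=(1+z/s)^{-s}\in[e^{-z},g]$. The function $h(z)=(1+z)^2e^{-z}$ satisfies $h(0)=h'(0)=1$ and $h''(z)\ge-(1+2z)e^{-z}\ge-2e^{-1/2}$. Therefore
\[
0\le g-f\le\frac{1+z-h(z)}{(1+z)^2}\le e^{-1/2}(1-g)^2.
\]
Considering $g\le0.3$ and $g>0.3$ separately gives $\|\cD\|\le0.3$. For $n\ge1$,
\[
\max_{0\le g\le1}g^n(1-g)^2=\frac4{(n+2)^2}\Big(1+\frac2n\Big)^{-n}\le\frac4{3(n+2)^2}.
\]
Thus
\[
\widehat\alpha\le\sum_{n\ge0}\|\cG^n\cD\|\le0.3+\frac43\,e^{-1/2}\Big(\frac{\pi^2}6-\frac54\Big)<0.62,
\]
and Theorem \ref{theo:main} applies. For the last claim, $\|\cG\|\ge18/19$, while on $[1,4]$,
\[
g-f\ge g-(1+z/2)^{-2}=\frac{z^2}{(1+z)(2+z)^2}\ge\frac1{18}.\qedhere
\]
\end{proof}

\section{Conclusion}
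\label{sec:conclu}

For linear time-invariant propagators with $\|\cG\|\le1$, asynchronous Parareal inherits the maximum-norm contraction factor of the synchronous scheme, once progress is counted in fine corrections. The $\ell^2$ factor is inherited when the propagators commute. Without commutativity, the safety margin needed on that factor is asymptotic to $\frac12\ln p$, or to $\frac12\sqrt{\ln p}$ for a self-adjoint positive semidefinite coarse propagator.

The upper bounds apply to every implementation of the model \eqref{eq:apr}. The lower bounds use specially constructed matrices, and schedules in which values may be read out of order. We have not determined whether a smaller margin suffices when values are always read in the order in which they were produced.

\end{document}
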